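\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dif}{\mathrm{d}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On Time Preferences and the Price of Anarchy of Stationary Equilibria: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Time Preferences and the Price of Anarchy: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Li, Dimakis and Courcoubetis determined the {\em price of anarchy} (PoA) of stationary equilibria in a stateless mean-field game with nonnegative rewards and continuous, rate-monotone completion times. Under {\em exponential discounting} it is infinite. Under {\em power law discounting} $t^{-\alpha}$ it is 2 over the instances that have a stationary equilibrium. (For $\alpha\le1$ utilities diverge, and strategies are ranked by their leading-order growth.)

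We give a short, self-contained proof of this theorem, including the accompanying existence results and the exact formula for the PoA in the exponential case. The proof needs neither a Bellman equation nor a fixed point theorem. The hardest case, $\alpha>1$, is settled by exchanging one finite block of actions for another. One family of two-action games supplies all the lower bounds, and shows that the value 2 is tight for each fixed $\alpha\ge0$.
\end{abstract}

\section{Introduction}

A platform that serves many self-interested users is judged by its long-run output, whereas each user would rather be paid sooner than later. If the users' tasks also delay one another, efficiency is lost both to congestion and to impatience. The {\em price of anarchy (PoA)}, the worst ratio of optimal to equilibrium welfare, measures the combined loss.

For one-shot congestion games, sharp PoA bounds have short proofs that sum one inequality per resource \cite{css,roughgarden}. For agents who act forever and maximize their average reward, Courcoubetis and Dimakis \cite{cd} characterized equilibria variationally and obtained a PoA of 2. Li, Dimakis and Courcoubetis \cite{ldc} added discounting. In their game, each agent in a continuum performs an infinite sequence of actions. An action pays a fixed nonnegative reward on completion, and its duration is continuous in the distribution of agents and monotone in the rate at which the action is used (Assumption~\ref{ass}). Their main result has two parts.
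\begin{itemize}
\item With discount function $e^{-\beta t}$, $\beta>0$, a stationary equilibrium exists. The PoA is $M+1$ over the instances whose characteristic number \eqref{eq:chi} is $M$, and hence infinite over all instances.
\item With discount function $t^{-\alpha}$, a stationary equilibrium exists if $0\le\alpha\le1$, when the divergent utilities are compared to leading order. It may fail to exist if $\alpha>1$. Over the instances that have one, the PoA is 2.
\end{itemize}

The proof in \cite{ldc} is the only one we know. We prove both parts in full, with the following simplifications.
\begin{itemize}
\item {\em One finite exchange handles $\alpha>1$.} Appendix I of \cite{ldc} determines the eventual form of a best response by comparing step functions on misaligned time grids, using convexity, with separate arguments for a unique best reward rate and for equal rates. The PoA bound needs only a necessary condition on stationary best responses. We get it by replacing $q$ copies of one action with $p$ copies of another. Ties and randomization need no separate cases, and nonexistence follows from a game without congestion.
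\item {\em Existence follows by maximizing a continuous function.} Under exponential discounting, a telescoping sum identifies all best responses at once. A potential function then yields an equilibrium, for $\alpha\le1$ as well. This replaces the Bellman equation, the closed graph argument and Kakutani's theorem in Appendix C of \cite{ldc}.
\item {\em One inequality and one example give every PoA value.} They replace Appendices E, F and J of \cite{ldc}. The inequality involves the action durations at the equilibrium only, so no lemma on how the characteristic number varies with the mass is needed. The example works for each $\alpha\ge0$, whereas the lower bound instances in \cite{ldc} have $\alpha\le1$.
\end{itemize}

The tools themselves are old. The exchange is the one behind the periodicity of the unbounded knapsack problem \cite{gg}. The potential is that of Beckmann, McGuire and Winsten \cite{bmw}. Discounted reward per unit of discounted time is the quantity underlying the Gittins index \cite{gittins}, and for $\alpha\le1$ we imitate the proof of Wald's identity \cite{wald}. The asymptotic agreement of power law discounting with averaging was studied by Hutter \cite{hutter}. Three ingredients are adapted from \cite{ldc}: the monotonicity observation that starts the proof of Lemma~\ref{lem:nash}, the case distinction in Lemma~\ref{lem:welfare}, and the two-action bottleneck that Example~\ref{ex} specializes. We prove everything we take from these works.

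Section~\ref{sec:model} recalls the game and collects the facts that do not depend on discounting. Sections~\ref{sec:exp} and~\ref{sec:power} treat the two types of discounting, and Section~\ref{sec:conc} concludes. Three short proofs are deferred to the appendices. We do not revisit Section 5 of \cite{ldc}, which studies learning dynamics in a different model.

\section{Game Model}\label{sec:model}

We use the model of \cite{ldc}. An instance $\cG$ has a mass $m>0$ of agents and actions $A=\{1,\dots,n\}$, $n\ge2$. Action $i$ lasts for a {\em sojourn time} $\tau_i>0$ and then pays a {\em reward} $r_i\ge0$. Not all rewards are zero. We call $\rho_i=r_i/\tau_i$ the {\em reward rate} of $i$.

A {\em strategy} is a sequence $\sigma=(\sigma_k)_{k\ge1}$ of probability distributions on $A$, from which the actions $a_1,a_2,\dots$ are drawn independently. It is {\em stationary} if all $\sigma_k$ are equal, and we then identify it with this one distribution. Put $T_0=0$ and $T_k=\tau_{a_1}+\dots+\tau_{a_k}$. For fixed sojourn times $\btau$ and discount function $d$, the utility of $\sigma$ is
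\[
V(\sigma)=\E\sum_{k\ge1}r_{a_k}d(T_k).
\]
Here $d(t)=e^{-\beta t}$ with $\beta>0$, or $d(t)=t^{-\alpha}$ with $\alpha\ge0$. For $\alpha\le1$ the series diverges, and \cite[Section 4.1]{ldc} ranks strategies by the leading term of the utility earned up to time $T$. Accordingly, in that range we define
\begin{equation}\label{eq:criterion}
V(\sigma)=\limsup_{T\to\infty}\frac{V_T(\sigma)}{D(T)},\qquad
V_T(\sigma)=\E\sum_{k:\,T_k\le T}r_{a_k}d(T_k),\qquad
D(T)=\int_1^T d(t)\,\dif t .
\end{equation}
The proofs are unchanged if $\liminf$ is used. In all cases, a strategy is {\em optimal} if it maximizes $V$ over all strategies, stationary or not.

\subsection{Sojourn Times}

Let $\cU_m=\{\bmu\in\mathbb{R}^n_+:\sum_i\mu_i=m\}$, where $\mu_i$ is the mass of agents engaged in action $i$. The sojourn times are functions $\tau_i(\bmu)$, defined for distributions of any positive total mass. Action $i$ is completed at rate $x_i(\bmu)=\mu_i/\tau_i(\bmu)$. All instances are required to satisfy the standing assumption of \cite{ldc}.

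\begin{assumption}\label{ass}
The map $\btau$ is continuous on $\cU_m$. For every $i\in A$ and all distributions $\bmu,\bnu$, possibly of different masses,
\[
x_i(\bmu)<x_i(\bnu)\ \Longrightarrow\ \tau_i(\bmu)\le\tau_i(\bnu).
\]
\end{assumption}

\subsection{Stationary Equilibrium}

\begin{definition}\label{def}
A distribution $\bmu\in\cU_m$ is a {\em stationary equilibrium} if the stationary strategy $\sigma^{\bmu}(i)=x_i(\bmu)/\sum_jx_j(\bmu)$ is optimal for the sojourn times $\btau(\bmu)$.
\end{definition}

This is Definition 1 of \cite{ldc}, with its compatibility condition solved for the strategy. We use only that $\sigma^{\bmu}$ and $\bmu$ have the same support.

Given payoffs $F_i:\cU_m\to\mathbb{R}$, call $\bmu\in\cU_m$ a {\em Nash equilibrium for $F$} if $F_i(\bmu)=\max_jF_j(\bmu)$ whenever $\mu_i>0$.

\begin{lemma}\label{lem:nash}
Let Assumption~\ref{ass} hold, and let $F_i(\bmu)=h_i(\tau_i(\bmu))$ with each $h_i$ continuous and nonincreasing. Then $F_i(\bmu)=f_i(\mu_i)$ on $\cU_m$ for some continuous nonincreasing $f_i$, and a Nash equilibrium for $F$ exists.
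\end{lemma}

\emph{Sketch of Proof}: Assumption~\ref{ass} forces $\tau_i$ to depend on $\mu_i$ alone. Any maximizer of $\sum_i\int_0^{\mu_i}f_i$ is then a Nash equilibrium. Appendix~\ref{app:nash} has the full proof.

\subsection{Social Optimum and Price of Anarchy}

The {\em social welfare} is the undiscounted reward produced per unit time,
\[
\SW(\bmu)=\sum_ir_ix_i(\bmu)=\sum_i\mu_i\rho_i(\bmu).
\]
Let $\OPT>0$ be its supremum over distributions of mass at most $m$. The PoA of a class of instances is the supremum of $\OPT/\SW(\bmu)$ over the instances in the class and their stationary equilibria $\bmu$. All our upper bounds come from the next lemma, and all our lower bounds from the example after it.

\begin{lemma}\label{lem:welfare}
Under Assumption~\ref{ass}, every $\bmu\in\cU_m$ satisfies $\OPT\le\SW(\bmu)+m\max_i\rho_i(\bmu)$.
\end{lemma}

\begin{proof}
Let $\bnu$ have mass at most $m$. For each $i$, either $x_i(\bnu)\le x_i(\bmu)$ or $\tau_i(\bnu)\ge\tau_i(\bmu)$. In both cases $x_i(\bnu)\le x_i(\bmu)+\nu_i/\tau_i(\bmu)$. Multiply by $r_i$ and sum over $i$. \qed
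\end{proof}

\begin{example}\label{ex}
For an integer $N\ge2$ and reals $s,c>0$, take $m=1$, $n=2$ and
\[
r_1=\frac sN,\qquad \tau_1(\bmu)=\frac sN\max\Big\{\mu_1,\frac1N\Big\},\qquad r_2=cs,\qquad \tau_2(\bmu)=s.
\]
Assumption~\ref{ass} holds, since $\tau_2$ is constant and both $x_1$ and $\tau_1$ are continuous nondecreasing functions of $\mu_1$. At $\bmu^\circ=(1,0)$ the sojourn times are $s/N$ and $s$, and the reward rates are $1$ and $c$. The welfare is $\SW(\bmu)=\min\{N\mu_1,1\}+c\mu_2$. Its supremum is attained, and evaluating it at $(1/N,1-1/N)$ gives
\begin{equation}\label{eq:lower}
\frac{\OPT}{\SW(\bmu^\circ)}\ge1+c\Big(1-\frac1N\Big).
\end{equation}
\end{example}

\section{Exponential Discounting}\label{sec:exp}

Throughout this section $d(t)=e^{-\beta t}$ for a fixed $\beta>0$.

\subsection{Existence of Stationary Equilibrium}

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{ass} and exponential discounting, a stationary equilibrium exists. The stationary equilibria are exactly the Nash equilibria for the payoffs
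\[
F_i(\bmu)=\frac{r_i}{e^{\beta\tau_i(\bmu)}-1}.
\]
\end{theorem}

\begin{proof}
Fix $\bmu$. For every sequence of actions we have, term by term,
\[
\sum_{k\ge1}r_{a_k}e^{-\beta T_k}=\sum_{k\ge1}F_{a_k}(\bmu)\big(e^{-\beta T_{k-1}}-e^{-\beta T_k}\big).
\]
The weights in parentheses are positive and sum to 1. Hence $V(\sigma)\le\max_iF_i(\bmu)$, with equality exactly when $\sigma$ almost surely uses only maximizing actions. Applying this to $\sigma^{\bmu}$ gives the characterization, and Lemma~\ref{lem:nash} gives existence. \qed
\end{proof}

Lemma~\ref{lem:nash} also shows that each term of $\sum_i(F_i(\bmu)-F_i(\bnu))(\mu_i-\nu_i)$ is nonpositive for $\bmu,\bnu\in\cU_m$. So $F$ is a {\em stable game} in the sense of \cite{hs}, as stated in \cite[Proposition 1]{ldc}.

\subsection{Price of Anarchy}

The function $g(t)=(e^{\beta t}-1)/(\beta t)=\int_0^1e^{\beta ty}\,\dif y$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. The {\em characteristic number} of an instance is
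\begin{equation}\label{eq:chi}
\chi(\cG)=\max_{i\in A}\,\max_{\bmu\in\cU_m}g(\tau_i(\bmu))>1 .
\end{equation}

\begin{proposition}\label{prop:M}
Let $\beta>0$ and $M>1$. Under exponential discounting, the PoA of the instances that satisfy Assumption~\ref{ass} and have $\chi(\cG)=M$ is $M+1$.
\end{proposition}

\begin{proof}
Note that $\beta F_i=\rho_i/g(\tau_i)$. At a stationary equilibrium $\bmu$, let $\lambda$ be the largest of these numbers. Every action has $\rho_i\le\lambda g(\tau_i)\le M\lambda$. By Theorem~\ref{thm:exp}, every action with $\mu_i>0$ has $\rho_i=\lambda g(\tau_i)\ge\lambda$, so $\SW(\bmu)\ge m\lambda$. Lemma~\ref{lem:welfare} now gives
\[
\OPT\le\SW(\bmu)+mM\lambda\le(M+1)\,\SW(\bmu).
\]

For the lower bound, take Example~\ref{ex} with $g(s)=M$ and $c=M/g(s/N)$. On $\cU_1$ we have $\tau_1\le\tau_2=s$, so $\chi(\cG)=M$. At $\bmu^\circ$ both actions have $\beta F_i=1/g(s/N)$, so $\bmu^\circ$ is a stationary equilibrium. As $N\to\infty$ we have $c\to M$, and the bound \eqref{eq:lower} tends to $M+1$. \qed
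\end{proof}

Since $M$ is arbitrary, we obtain the following.

\begin{corollary}
For every $\beta>0$, the PoA under exponential discounting of the instances satisfying Assumption~\ref{ass} is infinite.
\end{corollary}

\section{Power Law Discounting}\label{sec:power}

We now take $d(t)=t^{-\alpha}$ for a fixed $\alpha\ge0$.

\subsection{Stationary vs Non-stationary Strategies}

An optimal stationary strategy has to withstand non-stationary deviations. This forces it to maximize the undiscounted reward rate.

\begin{proposition}\label{prop:rate}
Fix positive sojourn times, and let $\sigma$ be a stationary strategy under power law discounting.
\begin{enumerate}
\item If $\alpha>1$ and $\sigma$ is optimal, then every action in its support maximizes $\rho_i$.
\item If $0\le\alpha\le1$, then $\sigma$ is optimal for the criterion \eqref{eq:criterion} if and only if every action in its support maximizes $\rho_i$.
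\end{enumerate}
\end{proposition}

\emph{Sketch of Proof}: If $\rho_j>\rho_i$, some block of $j$'s takes less time and pays more than some block of $i$'s. Late enough, the discount is almost constant across such a block, so the exchange is profitable, and it brings all subsequent rewards forward. This gives part 1. For part 2, discounting each reward at the start of its action instead of the end changes $V_T$ by a bounded amount, and makes the discount independent of that action. The full proofs are in Appendices~\ref{app:high} and~\ref{app:low}.

\subsection{Existence of Stationary Equilibrium}

\begin{theorem}\label{thm:power}
Let $0\le\alpha\le1$, with strategies ranked by \eqref{eq:criterion}. Under Assumption~\ref{ass}, a stationary equilibrium exists. The stationary equilibria are exactly the Nash equilibria for the payoffs $\rho_i(\bmu)=r_i/\tau_i(\bmu)$.
\end{theorem}

\begin{proof}
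Apply Proposition~\ref{prop:rate}.2 to $\sigma^{\bmu}$, and Lemma~\ref{lem:nash} to $h_i(t)=r_i/t$. \qed
\end{proof}

As in Section~\ref{sec:exp}, Lemma~\ref{lem:nash} shows that these payoffs form a stable game.

\begin{remark}
The existence proofs in \cite{ldc} use only the continuity of $\btau$. Our two characterizations do not use monotonicity either, and without it existence follows from the standard argument for variational inequalities (cf.\ \cite{hartman}). Let $\Pi$ be the Euclidean projection onto $\cU_m$. By Brouwer's theorem, the continuous self-map $\bmu\mapsto\Pi(\bmu+F(\bmu))$ of this simplex has a fixed point $\bmu$. There $\langle F(\bmu),\bnu-\bmu\rangle\le0$ for all $\bnu\in\cU_m$, so $\bmu$ is a Nash equilibrium for $F$. Nothing else in this paper uses this remark.
\end{remark}

\begin{proposition}\label{prop:none}
For every $\alpha>1$, some instance satisfying Assumption~\ref{ass} has no optimal stationary strategy against any distribution, and therefore no stationary equilibrium.
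\end{proposition}

\begin{proof}
Take constant sojourn times $(1,2)$ and rewards $(1,R)$ with $2<R<2^\alpha$. Since $\rho_2>\rho_1$, Proposition~\ref{prop:rate}.1 leaves one candidate, which is to play action 2 forever. This earns $R\,2^{-\alpha}\sum_kk^{-\alpha}$. Playing action 1 forever earns $\sum_kk^{-\alpha}$, which is more. \qed
\end{proof}

\subsection{Price of Anarchy of Stationary Equilibria}

\begin{proposition}\label{prop:two}
Fix $\alpha\ge0$, with strategies ranked by \eqref{eq:criterion} if $\alpha\le1$. Under power law discounting, the PoA of the instances that satisfy Assumption~\ref{ass} and have a stationary equilibrium is 2.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:rate}, a stationary equilibrium $\bmu$ has $\SW(\bmu)=m\max_i\rho_i(\bmu)$. Lemma~\ref{lem:welfare} then gives $\OPT\le2\,\SW(\bmu)$.

For the lower bound, take Example~\ref{ex} with $s=c=1$. We check that $\bmu^\circ$ is a stationary equilibrium. At $\bmu^\circ$, a run of $N$ copies of action 1 has the same duration and total reward as one copy of action 2, and pays no later. Replacing every 2 by such a run turns any action sequence into $1,1,\dots$, without lowering the utility earned up to any time. So playing action 1 forever is optimal for every $\alpha\ge0$. By \eqref{eq:lower}, the PoA is at least $2-1/N$ for every $N$. \qed
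\end{proof}

\section{Conclusions}\label{sec:conc}

The proof separates the two sources of inefficiency. By Lemma~\ref{lem:welfare}, congestion adds at most 1 to the ratio between the best reward rate available at equilibrium and the average rate that agents earn there. Time preference determines that ratio. It can approach $\chi(\cG)$ under exponential discounting, and it equals 1 under a power law.

The exact shape of the power law plays little part. Appendix~\ref{app:high} needs only a positive nonincreasing $d$ with $\int_1^\infty d<\infty$ and $d(t+s)/d(t)\to1$ as $t\to\infty$, for each $s>0$. Appendix~\ref{app:low} needs only a positive nonincreasing $d$ with $\int_1^\infty d=\infty$, under the criterion \eqref{eq:criterion}. Proposition~\ref{prop:two} therefore holds for both of these classes, with the same proof. The second class contains the hyperbolic discount functions $1/(1+\kappa t)$, $\kappa>0$.

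The exchange relies on every action being available at all times. Extending it to the games with state transitions proposed in \cite{ldc} would require blocks that end in the same state, and we leave this open.

\appendix

\section{Proof of Lemma \ref{lem:nash}}\label{app:nash}

Let $\bmu,\bnu\in\cU_m$ with $\mu_i<\nu_i$. If $\tau_i(\bmu)>\tau_i(\bnu)$, then $x_i(\bmu)<x_i(\bnu)$, contrary to Assumption~\ref{ass}. So $\tau_i(\bmu)\le\tau_i(\bnu)$. The same holds when $\mu_i=\nu_i$: either both equal $m$ and $\bmu=\bnu$, or $\bnu$ is a limit of points of $\cU_m$ with larger $i$th coordinate and continuity applies. Hence, on $\cU_m$, $\tau_i$ is a nondecreasing function of $\mu_i$ alone. This function is continuous, as one sees along an edge of $\cU_m$ on which $\mu_i$ runs from $0$ to $m$. Composing it with $h_i$ gives $f_i$.

Now let $\bmu$ maximize $\sum_i\int_0^{\mu_i}f_i(y)\,\dif y$ over the compact set $\cU_m$. If $\mu_i>0$, mass can be moved from $i$ to any other action $j$. The derivative in that direction is $f_j(\mu_j)-f_i(\mu_i)$, and it cannot be positive. Thus $F_i(\bmu)\ge F_j(\bmu)$. \qed

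\section{Proof of Proposition \ref{prop:rate}.1 ($\alpha>1$)}\label{app:high}

All utilities are finite, since $T_k\ge k\min_i\tau_i$. For a finite word $b$ of actions, let $b\sigma$ be the strategy that plays $b$ and then follows $\sigma$. Conditioning on the first $L$ actions expresses $V(\sigma)$ as an average of the values $V(b\sigma)$, $b\in A^L$. None of them exceeds $V(\sigma)$, so those with positive weight equal it. In particular, if $\sigma(i)>0$, then $i^L\sigma$ is optimal for every $L$, where $i^L$ denotes $L$ copies of $i$.

Suppose that $\sigma(i)>0$ and $\rho_j>\rho_i$. Choose positive integers $p,q$ with $r_i/r_j<p/q<\tau_i/\tau_j$, so that
\[
pr_j>qr_i\qquad\text{and}\qquad p\tau_j<q\tau_i .
\]
Compare $i^k\,i^q\,\sigma$ with $i^k\,j^p\,\sigma$, using the same random draws for the final part $\sigma$. The first $k$ rewards agree. Both middle blocks pay within the interval $[k\tau_i,(k+q)\tau_i]$. Every later reward arrives earlier under the second strategy. Therefore
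\[
V(i^kj^p\sigma)-V(i^{k+q}\sigma)\ \ge\ pr_j\,d\big((k+q)\tau_i\big)-qr_i\,d(k\tau_i).
\]
Since $d((k+q)\tau_i)/d(k\tau_i)=(1+q/k)^{-\alpha}\to1$, the right side is positive for large $k$. This contradicts the optimality of $i^{k+q}\sigma$. \qed

\section{Proof of Proposition \ref{prop:rate}.2 ($0\le\alpha\le1$)}\label{app:low}

Given $T\ge1$, let $w(t)=d(t)$ for $0<t\le T$ and $w(t)=0$ for $t>T$. This function is nonincreasing, so its drops $w(T_{k-1})-w(T_k)$, $k\ge2$, sum to at most $d(\min_i\tau_i)$. Replacing $w$ on each interval $(T_{k-1},T_k]$, $k\ge2$, by its value at the left endpoint therefore gives
\[
\sum_{k\ge1}r_{a_k}w(T_k)=\sum_{k\ge2}r_{a_k}w(T_{k-1})+O(1),\qquad
D(T)=\int_1^\infty w=\sum_{k\ge2}\tau_{a_k}w(T_{k-1})+O(1).
\]
The error terms also absorb the first reward and the integral between $1$ and $T_1$. They are bounded uniformly in $T$ and in the action sequence, and each sum has at most $T/\min_i\tau_i$ nonzero terms. Since $a_k$ is independent of $T_{k-1}$, every strategy $\pi$ and every constant $c$ satisfy
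\[
V_T(\pi)-cD(T)=\sum_{k\ge2}\E[r_{a_k}-c\tau_{a_k}]\;\E[w(T_{k-1})]+O(1).
\]

Note that $D(T)\to\infty$. For $c=\max_i\rho_i$ every term of the sum is nonpositive, so $V(\pi)\le\max_i\rho_i$ for all $\pi$. For a stationary $\pi=\sigma$ and
\[
c=\frac{\sum_i\sigma(i)r_i}{\sum_i\sigma(i)\tau_i}
\]
every term vanishes, so $V(\sigma)=c$. This is the average of the rates $\rho_i$ with weights proportional to $\sigma(i)\tau_i$. It equals $\max_i\rho_i$ exactly when $\sigma$ is supported on maximizers of $\rho_i$. \qed

\end{document}
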